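# Sparse Training Guided by a Narrow Network: A Fixed-Horizon Guarantee for Smooth Graph Transformers with Sharp Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Spexphormer trains a narrow Graph Transformer on a large graph, and then trains a wide one on a few edges per node, drawn from the narrow network's attention scores. Its existing theory analyzes neither training run. We prove an end-to-end guarantee for a version of the procedure that uses the narrow scores of the current step and corrects the logits for sampling. We consider single-head networks with a smooth activation in the maximal-update scaling, trained by gradient descent or a smooth form of AdamW. The depth and the number of steps are fixed. The graph, its size $n$, and the bound $\beta\ge2$ on the inverse temperature are arbitrary.

Suppose both widths are at least $\beta^C\log n$, where $C$ does not depend on the graph, the widths, or $\beta$. Then, outside an event of small probability, training the wide network with $k$ neighbors per node and batches of $k$ nodes reproduces the predictions of full-graph training with mean squared error $\beta^C/k$. Polylogarithmic estimator width and degree therefore suffice when $\beta$ is polylogarithmic. In that regime, every task-independent sampler can need degree $\Omega(n)$. We also show that independently trained networks of width at least $\beta^C\varepsilon^{-2}\log n$ agree on every attention score, throughout training, to a factor $1+O(\varepsilon)$. For fixed $\beta$, this width is optimal up to a constant.

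## 1 Introduction

Attention lets a network learn which parts of its input matter. On a large graph this is expensive, because every candidate edge is scored at full width in every training step. Shirzad et al. (2024a) observed that narrow and wide Graph Transformers learn similar attention scores. Their method, Spexphormer, lets a narrow *estimator* score the edges, and trains the wide network only on edges sampled from those scores.

The method rests on two claims. The first is that a narrow network, trained from its own random initialization, finds the edges that a wide network would use. The second is that training on a sample of those edges can replace training on all of them.

The available theory establishes neither. It shows that the query and key maps of a *given* wide network can be compressed, and that a *single* attention matrix can be sampled if its entries are already well estimated. Its authors point out that training need not find the compressed weights. Follow-up work compresses the other maps under low-rank or clustering assumptions, again without analyzing training (Shirzad et al., 2024b).

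These analyses also treat the size of the logits as a constant. Every score is then within a constant factor of uniform, so an estimator gains only a constant factor over uniform sampling. The estimator matters when attention is sharp, which Spexphormer encourages by lowering the temperature. A guarantee that explains its value has to avoid exponential dependence on the inverse temperature $\beta$.

**Our approach.** We construct the infinite-width attention scores one layer and one step at a time, and write each softmax as a small reweighting of its own limit. Training then becomes a computation of bounded depth, in which every large sum has deterministic weights and every derivative is polynomial in $\beta$. One stability lemma for such computations controls both the random initialization and the sampling of edges.

Our upper bounds assume one head, a smooth activation and optimizer, the maximal-update scaling, and fixed depth and number of steps. The exponent $C$ depends on these choices. Our contributions are as follows:

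1) We show that trained attention scores agree across all widths above $\beta^C\varepsilon^{-2}\log n$, on every edge of every graph (Theorem 4.1).
2) We show that two-phase training, with step-matched scores and corrected logits, follows full-graph training with mean squared error $\beta^C/k$. The estimator's width does not depend on the target accuracy. For given $\beta$, the degree $k$ depends on neither the graph nor the final width (Theorem 4.2).
3) We give an instance with $\beta=O(\sqrt{\log n})$ on which task-independent sampling needs degree $\Omega(n)$. We also show that Theorem 4.1 requires width $\Omega(\beta^2\varepsilon^{-2}\log n)$ (Section 5).

## 2 Related Work

**Infinite-width training.** The maximal-update scaling is due to Yang and Hu (2021), and its form for attention to Yang et al. (2021). Yang and Littwin (2023) treat entrywise optimizers such as Adam. These limits keep the data set fixed as the width grows. Vyas et al. (2023) observe that attention is consistent across widths in this scaling. Bordelon et al. (2024) derive this by non-rigorous methods at fixed sequence length.

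**Quantitative width limits.** Recent work gives rates for Gaussian-process limits (Agazzi et al., 2026) and for kernel-regime training (arXiv:2612.37191). There are also a central limit theorem for a class of Tensor Programs (Wen et al., 2026) and coupling bounds for maximal-update networks on a fixed computation graph (arXiv:2612.28452). Chaintron et al. (2026) obtain rates for trained residual networks, with constants that are super-exponential in the number of samples. We need the number of nodes to be exponential in the width, with nodes interacting through learned, sharp weights.

**Sampling attention.** Correcting a sampled softmax by its proposal probabilities goes back to Bengio and Senécal (2003). Z. Chen et al. (2024) and Joshi et al. (2026) apply importance sampling to attention at inference time. J. Chen et al. (2026) give a bound for uniform sampling that is exponential in the logit range. Sato et al. (2022) approximate graph networks at fixed weights with constantly many sampled nodes. We instead follow a whole training run, with proposals that come from another training run.

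**Techniques.** Our expressions are a variant of Tensor Programs with weighted sums of unbounded length. Golikov and Yang (2022) bound moments of all derivatives by induction and represent gradients inside the program; Lemmas B.2 and B.3 adapt their ideas. Interpolating between a system and independent subsystems follows Guerra and Toninelli (2002).

## 3 Preliminaries and Notation

**Graphs.** There are $n\ge2$ nodes, and node $i$ attends to a nonempty set $\mathcal N(i)$. Nothing else is assumed about the attention pattern. Features $x_i\in\mathbb R^p$ satisfy $|x_i|_2\le1$, and $p$ is arbitrary.

**Arrays.** At width $d$, an *array* is a scalar, a vector in $\mathbb R^d$, or a $d\times d$ matrix. We write $\langle X,Y\rangle$ for the *mean* of the entries of $X\odot Y$. Likewise, $\|X\|_r^r$ is the mean of the entries of $|X|^r$, and $\|X\|=\|X\|_2$. The norms $|\cdot|_1$, $|\cdot|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ are the usual unnormalized ones. A function is *admissible* if it is smooth and each of its derivatives of order at least one is bounded.

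**Our model.** Set $h_i^{(0)}=Ux_i$. At step $t$, each of the $L$ layers, with its own parameters, computes

$$
\begin{aligned}
&s_{ij}=\langle W_Qh_i,W_Kh_j\rangle+b_{ij}, &&a_{ij}=\frac{e^{\beta_ts_{ij}}}{\sum_{u\in\mathcal N(i)}e^{\beta_ts_{iu}}},\\
&v_j=\mathsf N(W_Vh_j), &&o_i=\sum_{j\in\mathcal N(i)}a_{ij}v_j,\\
&z_i=\mathsf N(h_i+o_i), &&h_i^{\rm next}=\mathsf N\big(z_i+W_2\,\sigma(W_1z_i)\big).
\end{aligned}
$$

The output $f_i\in\mathbb R^c$ has coordinates $\langle w_r,h_i^{(L)}\rangle$. The bias $b_{ij}$ is one of three learnable scalars, chosen by edge type. The activation $\sigma$ is admissible, as are GELU, SiLU and $\tanh$. The normalization is $\mathsf N(u)=\nu(\|u\|^2)u$ with $\nu$ bounded and admissible. This includes RMS normalization with a positive stabilizer, and no normalization. The inverse temperatures satisfy $0\le\beta_t\le\beta$, where $\beta\ge2$.

**Training.** Initially all entries are independent. They are $\mathcal N(0,1/d)$ in the hidden matrices $W_\cdot\in\mathbb R^{d\times d}$, and $\mathcal N(0,1)$ in $U$ and the $w_r$. Biases start at zero.

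The loss at step $t$ is $\mathcal L_t=\sum_i\pi_t(i)\,\mathrm{loss}_i(f_i)$ for a given probability vector $\pi_t$. The partial derivatives of $\mathrm{loss}_i$ are admissible, with derivative bounds and values at zero that are bounded uniformly in $i$. Cross-entropy and squared loss with bounded labels qualify.

For a parameter $P$, let $\Gamma_P^t=d\,\nabla_P\mathcal L_t$, omitting the factor $d$ for biases. For $t<T$, the update is

$$
P^{t+1}=(1-\lambda_t)P^t-\kappa_P\,\psi_{P,t}(\Gamma_P^0,\dots,\Gamma_P^t).\tag{1}
$$

Here $\lambda_t\in[0,1]$, and $\kappa_P$ is $1/d$ for hidden matrices and $1$ otherwise. The functions $\psi_{P,t}$ are admissible and act entrywise. This covers gradient descent, momentum, and AdamW with a fixed positive stabilizer inside the square root, with any learning-rate schedule. If the rule for $U$ is not linear, we also assume $|x_i|_1\le1$.

**Constants.** The *fixed data* are $L,T,c,\sigma,\nu$, the functions $\psi_{P,t}$, and the bounds on the losses. Constants $C$ depend only on them. Since $\beta\ge2$, a factor $\beta^C$ absorbs multiplicative constants.

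## 4 Method

Both networks use the same data, losses, update rules and temperatures.

> **Algorithm 1: Two-phase training**
>
> 1. Train a network of width $d$ on the full pattern. Let $\hat a_{ij}^{(\ell,t)}$ be its scores in layer $\ell$ at step $t$.
> 2. Initialize a network of width $D$ independently. For $t=0,\dots,T$:
>    - For each layer $\ell$ and node $i$, draw $J_1,\dots,J_k$ independently from $\hat a_{i\cdot}^{(\ell,t)}$.
>    - Let $i$ attend to these $k$ draws, with logits $\beta_ts_{iJ_r}-\log\hat a_{iJ_r}^{(\ell,t)}$.
>    - If $t<T$, apply (1) to the average loss of $k$ nodes drawn independently from $\pi_t$.

**Comparison with Spexphormer.** The original method samples without replacement from a single checkpoint and does not correct the logits. We use the scores of the current step because attention changes during training. We subtract $\log\hat a$ because each score would otherwise act twice, once in the draw and once in the softmax.

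**Batching.** Draws are needed only at nodes that the batch reaches. A training step of the wide network therefore touches at most $k(k+1)^L$ nodes.

### 4.1 Theoretical Underpinnings

Our first result says that the estimator finds the right edges.

**Theorem 4.1.** *In the setting of Section 3, there are deterministic scores $a_{ij}^{\circ(\ell,t)}$ and outputs $f_i^{\circ t}$, independent of the width, with the following property. Let $\varepsilon,\delta\in(0,1)$ and*
$$d\ge\beta^C\varepsilon^{-2}\log(n/\delta).$$
*With probability at least $1-\delta$, the network of width $d$ trained on the full pattern satisfies*
$$e^{-\varepsilon}\le a_{ij}^{(\ell,t)}\big/a_{ij}^{\circ(\ell,t)}\le e^{\varepsilon},\qquad |f_i^t-f_i^{\circ t}|_2\le\varepsilon$$
*for all nodes, edges, layers, and steps $0\le t\le T$.*

In our setting, this supplies the entrywise comparison of narrow and wide scores that Shirzad et al. (2024a, Appendix E) take as a hypothesis.

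Our main result covers both phases. Let $\tilde f_i^t$ and $\tilde W^t$ be the outputs and hidden matrices of the wide network in Algorithm 1. Let $f_i^t$ and $W^t$ be those obtained from the same wide initialization using the full pattern and the full loss.

**Theorem 4.2.** *In the setting of Section 3, let $\delta\in(0,1)$ and $D\ge d\ge\beta^C\log(n/\delta)$. There is an event $\mathcal E$ of probability at least $1-\delta$, determined by the two initializations, such that*
$$
\mathbb E\big[|\tilde f_i^t-f_i^t|_2^2\,\mathbf 1_{\mathcal E}\big]\le\frac{\beta^C}{k},\qquad
\mathbb E\big[\|\tilde W^t-W^t\|_F^2\,\mathbf 1_{\mathcal E}\big]\le\frac{\beta^C}{k^{0.9}}
$$
*for every $k\ge1$, node $i$, hidden matrix $W$, and step $t\le T$.*

Only the estimator visits every edge, and its width does not grow with the accuracy required of the final network. If $\beta$ and $1/\varepsilon$ are polylogarithmic in $n$, the wide network reaches error $\varepsilon$ while training on polylogarithmically many nodes in total. Both proofs are in Appendix B.

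## 5 Negative Results

### 5.1 Removing the Estimator

A *task-independent sampler of degree $k$* keeps between one and $k$ neighbors for each node, layer and step, and may add constant offsets to their logits. The law of its choices may depend on the graph and the features, but not on the losses or the $\pi_t$. Uniform, degree-based and PageRank-based neighbor sampling are examples.

**Proposition 5.1.** *There are fixed data with $L=1$ and $T=2$ such that, for every $N\ge3$, some graph with features on $n=3N+1$ nodes has the following property at $\beta_t=\beta=2\sqrt{\log N}$. For all sufficiently large $D$ and every task-independent sampler of degree $k\le N/2$, there is a task on which the final outputs of sampled and full training differ by more than $1/2$ at $n/7$ or more nodes, in expectation.*

*Proof.* Take $c=1$, $\sigma\equiv0$, $\nu\equiv1$, $\mathrm{loss}_i(f)=-f$, and no weight decay. Step $0$ updates only $w$ and step $1$ updates only $W_Q$. Both use gradient descent with rate one. The graph has:

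- $N$ *items*, where item $j$ has feature $e_j$ and attends only to itself;
- a *null node* with feature $0$, which attends only to itself;
- $N$ *probes* with feature $e_0$, where probe $j$ attends to item $j$ and the null node;
- $N$ *queries* with feature $e_0$, each attending to all items.

In task $J$, the vector $\pi_0$ is concentrated on item $J$, and $\pi_1$ on probe $J$.

Write $h_j=Ue_j$. In both runs, step $0$ produces $w'=w+h_J+W_Vh_J$. As $D\to\infty$, the following limits hold in probability for all items $j$:
$$\langle w',h_0\rangle\to0,\qquad\langle W_Qh_0,W_Kh_j\rangle\to0,\qquad\|h_0\|\to1,$$
$$\langle w',W_Vh_j\rangle\to\mathbf 1[j=J],\qquad\langle W_Kh_J,W_Kh_j\rangle\to\mathbf 1[j=J].$$

In the full run, probe $J$ gives score $1/2+o(1)$ to its item. Step $1$ therefore adds $(\beta/4+o(1))(W_Kh_J)h_0^{\mathsf T}/D$ to $W_Q$. A query's logit for item $j$ then tends to $(\beta^2/4)\mathbf 1[j=J]=\mathbf 1[j=J]\log N$. Its output tends to $N/(2N-1)>1/2$.

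In the sampled run, consider a query that omits item $J$ in the final pass. Its output has absolute value at most
$$|\langle w',h_0\rangle|+\max_{j\ne J}|\langle w',W_Vh_j\rangle|=o(1),$$
whatever the sampler does. By averaging over $J$, some item is omitted by at least $N-k\ge N/2>n/7$ queries in expectation. ∎

On these instances, Theorem 4.2 gives any constant accuracy with polylogarithmic degree.

### 5.2 Shrinking the Estimator

**Proposition 5.2.** *There is an absolute constant $c_0>0$ with the following property. For every $n$ divisible by $3$, there is an instance on which the conclusion of Theorem 4.1 fails at $t=0$, with probability at least $0.8$, whenever $d<c_0\beta^2\varepsilon^{-2}\log n$.*

*Proof.* Take $\nu\equiv1$, $\beta_0=\beta$, and distinct basis vectors as features. Each of $n/3$ centers $i$ attends to two leaves $j,j'$ of its own, and leaves attend to themselves. By symmetry, the limiting scores at a center are $1/2$. The conclusion thus requires $\beta|s_{ij}-s_{ij'}|\le2\varepsilon$ in the first layer.

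Condition on $W_Q$, $W_K$ and the embeddings of the centers. The differences $s_{ij}-s_{ij'}$ are then independent centered Gaussians with variances $2\|W_K^{\mathsf T}W_Qh_i\|^2/d$.

Each of these squared norms is distributed as a product of three independent $\chi_d^2/d$ variables. It therefore exceeds some absolute positive constant with probability at least $0.95$, for every $d$. By Markov's inequality, this holds for at least half of the centers with probability at least $0.9$. On that event, the largest absolute difference is $\Omega(\sqrt{\log n/d})$ with conditional probability at least $0.9$. ∎

## 6 Conclusion & Limitations

For smooth Graph Transformers trained over a fixed horizon, a narrow network learns enough about attention to sparsify the training of an arbitrarily wide one. The required width and degree are polynomial in the inverse temperature. This separates the method from task-independent sampling.

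We do not estimate the exponent $C$, which grows with $L$ and $T$. Our bounds describe scaling with the graph and the temperature, and do not account numerically for widths as small as $4$. The proofs do not cover ReLU, dropout, batch normalization, multiplicative edge features, or the usual $1/\sqrt d$ scaling of logits. The original single-checkpoint procedure also remains unanalyzed.

## References

- Agazzi, A., Mosig García, E., and Trevisan, D. (2026). Quantitative Gaussian-process limits of Tensor Programs. arXiv:2607.06290.
- Bengio, Y. and Senécal, J.-S. (2003). Quick training of probabilistic neural nets by importance sampling. *AISTATS*.
- Bordelon, B., Chaudhry, H., and Pehlevan, C. (2024). Infinite limits of multi-head Transformer dynamics. *NeurIPS*.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Chaintron, L.-P., Chizat, L., and Maass, J. (2026). ResNets of all shapes and sizes. arXiv:2603.18168.
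- Chen, J. Y., et al. (2026). Attention under bounded key-query similarity. arXiv:2610.35020.
- Chen, Z., et al. (2024). MagicPIG: LSH sampling for efficient LLM generation. arXiv:2410.16179.
- Golikov, E. and Yang, G. (2022). Non-Gaussian Tensor Programs. *NeurIPS*.
- Guerra, F. and Toninelli, F. L. (2002). The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.* 230.
- Joshi, S., et al. (2026). Stratified sparse attention. arXiv:2610.28441.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Sato, R., Yamada, M., and Kashima, H. (2022). Constant time graph neural networks. *ACM TKDD*.
- Shirzad, H., et al. (2024a). Even sparser Graph Transformers. *NeurIPS*; arXiv:2411.16278.
- Shirzad, H., et al. (2024b). A theory for compressibility of Graph Transformers for transductive learning. arXiv:2411.13028.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
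- Vyas, N., et al. (2023). Feature-learning networks are consistent across widths at realistic scales. *NeurIPS*.
- Wen, G. G., et al. (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
- Yang, G. and Hu, E. J. (2021). Tensor Programs IV: Feature learning in infinite-width neural networks. *ICML*.
- Yang, G., et al. (2021). Tuning large neural networks via zero-shot hyperparameter transfer. *NeurIPS*.
- Yang, G. and Littwin, E. (2023). Tensor Programs IVb: Adaptive optimization in the infinite-width limit. arXiv:2308.01814.
- *Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds* (2026). arXiv:2612.28452.
- *Quantitative limits of tensor programs for backward passes and gradient descent* (2026). arXiv:2612.37191.

## A Notation Table

| Notation | Definition |
|---|---|
| $d$, $D$ | Narrow and wide widths |
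| $k$ | Number of draws per node and per batch |
| $G$ | The initial $U$, with the initial $w_r$ appended as columns |
| $W$ (in B.1–B.3) | Any one of the $5L$ initial hidden matrices |
| $a,b$ (in B.1–B.2) | Neuron indices |
| $\theta^\circ$ | Infinite-width limit of a scalar $\theta$ |
| $A\lesssim B$ | $A\le\beta^CB$ |

## B Theory

We use the following standard facts (Ledoux and Talagrand, 1991; Boucheron et al., 2013; Vershynin, 2018).

**Lemma B.1.** *Let $Z$ be a centered Gaussian vector with covariance $\Sigma$, and let $F$ be smooth with polynomially growing derivatives.*

1. *(Integration by parts.) $\mathbb E[Z_xF]=\sum_y\Sigma_{xy}\mathbb E\,\partial_yF$.*
2. *(Interpolation.) If $\Sigma$ is affine in $\tau$, then $\frac{d}{d\tau}\mathbb EF=\frac12\sum_{x,y}\frac{d\Sigma_{xy}}{d\tau}\mathbb E\,\partial_x\partial_yF$.*
3. *(Poincaré.) If $\Sigma$ is diagonal, then $\operatorname{Var}F\le\sum_x\Sigma_{xx}\mathbb E(\partial_xF)^2$.*
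4. *(Isoperimetry.) If $\Sigma=I$ and $\Pr(Z\in A)\ge\frac12$, then $\Pr(\operatorname{dist}(Z,A)>r)\le e^{-r^2/2}$.*

*In addition:*

5. *Each moment of $\|W\|_{op}$ is bounded uniformly in $d$.*
6. *For $q\ge2$ and independent centered $Y_1,\dots,Y_k$ in a Hilbert space, $\mathbb E\|\sum_rY_r\|^q\le C_qk^{q/2-1}\sum_r\mathbb E\|Y_r\|^q$.*

### B.1 Expressions

An *expression* is a formula, the same at every width, that computes an array from the initialization. It is built by four rules.

- **Inputs:** the scalar $1$, and the vectors $Gx$ with $|x|_2\le1$.
- **Linear maps:** multiplying a vector by $W$ or $W^{\mathsf T}$; transposing a matrix; taking the mean over the last index; and *broadcasting* a scalar or vector, which appends an index on which the array does not depend.
- **Entrywise maps:** the product $X\odot Y$, or $\varphi(X_1,\dots,X_r)$ for an admissible $\varphi$.
- **Mixtures:** finite sums $\sum_j\mu_jX_j$ of any length, with deterministic weights satisfying $\sum_j|\mu_j|\lesssim1$.

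All expressions have bounded height (depth of nesting), and each $\varphi$ has boundedly many arguments. We require $|\varphi(0)|\lesssim1$, and $\sup|\partial^\alpha\varphi|\lesssim1$ for each nonzero multi-index $\alpha$. In every statement below, the exponent hidden in $\lesssim$ depends only on $L$, on the constants in these bounds, and on the orders of the moments and derivatives involved. It never depends on the width, on $p$, on $\beta$, or on the length of a mixture.

A *chain* is a composition of boundedly many maps, each of which is one of the linear maps above or entrywise multiplication by an expression. A chain sends expressions to expressions. Its adjoint for $\langle\cdot,\cdot\rangle$ is again a chain, because broadcasting and taking the mean are adjoint.

Write $\partial_{ab}=\partial/\partial W_{ab}$, and let $\nabla_a$ be the gradient with respect to row $a$ of $G$.

**Lemma B.2.** *For every expression $X$:*

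- *$\partial_{ab}X$ is a mixture of terms $y_b\,Me_a$ and $y_a\,Me_b$;*
- *$\nabla_aX$ is a mixture of terms $(Me_a)\otimes x$.*

*Here $y$ is a vector expression, $M$ is a chain, and $|x|_2\le1$. None of these, and none of the weights, depends on $a$ or $b$. For a scalar expression $\theta$ at width $d$, there are vector expressions $u,y$ for which*
$$d\,\partial_{ab}\theta\ \text{ is a mixture of terms }u_ay_b,\qquad d\,\nabla_a\theta\ \text{ is a mixture of terms }u_ax.\tag{2}$$

*Proof.* Induct on the height, using the chain rule and the identities
$$\partial_{ab}(Wy)=W\partial_{ab}y+y_be_a,\qquad\partial_{ab}(W^{\mathsf T}y)=W^{\mathsf T}\partial_{ab}y+y_ae_b,\qquad\nabla_a(Gx)=e_a\otimes x.$$
For (2), a scalar-valued chain satisfies $Me_a=\langle M^*1,e_a\rangle=(M^*1)_a/d$. ∎

### B.2 On the Dependence on Width

We compare widths $d$ and $D=md$, for any integer $m\ge1$. Split $[D]$ into $m$ blocks of size $d$, and write $a\sim b$ for indices in the same block. Indices in the same position of different blocks are *twins*. Consider two paths of centered Gaussian laws at width $D$, for $\tau\in[0,1]$.

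- **First path.** All entries are independent, $G$ is standard, and $\operatorname{Var}W_{ab}=(1-\tau)/D+\tau\mathbf 1[a\sim b]/d$.
- **Second path.** Each $W$ is block diagonal. Each block, with its rows of $G$, is a width-$d$ initialization. Corresponding entries of different blocks have correlation $\tau$, and all other pairs are uncorrelated.

The first path starts at the width-$D$ initialization and ends where the second begins. The second ends with $m$ identical blocks. There, every scalar expression equals its value on a single block at width $d$.

A *direction* $\Omega$ is a deterministic perturbation of the hidden matrices, with entries in $[-1,1]$ and at most one nonzero entry in each row and column of each matrix. Fix any law on either path. A smooth function $F$ of the initialization, with polynomially growing derivatives, is *regular* if
$$\|\partial_{\Omega_1}\cdots\partial_{\Omega_r}F\|_{L^q}\lesssim1$$
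for each $r\ge0$ and $q\ge1$, uniformly in the directions. Regularity is preserved by products, mixtures, admissible maps, and $\partial_\Omega$.

**Lemma B.3.** *Uniformly in $m,d,\tau$, all entries of an expression are regular. Chains send arrays with regular entries to arrays with regular entries.*

*Proof.* The entries of the inputs are regular. The only rule that needs an argument is multiplication by $W$, since $W^{\mathsf T}$ is handled symmetrically.

Let $S_{ab}=\operatorname{Var}W_{ab}$. Every row and column of $S$ sums to one. Integration by parts gives $\mathbb E[W_{ab}F]=S_{ab}\mathbb E\,\partial_{\Omega^{ab}}F$. The direction $\Omega^{ab}$ has a $1$ at $(a,b)$. On the second path, it also has $\tau$ at the corresponding positions of the other diagonal blocks.

We claim that, for regular $F$ and vectors $y^1,\dots,y^r$ with regular entries,
$$\Big|\mathbb E\Big[F\prod_{u=1}^r(Wy^u)_a\Big]\Big|\lesssim1.$$
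This is clear for $r=0$. For $r\ge1$, the expectation equals
$$\sum_bS_{ab}\,\mathbb E\,\partial_{\Omega^{ab}}\Big[Fy_b^1\prod_{u=2}^r(Wy^u)_a\Big].$$
We have $\partial_\Omega(Wy)_a=(W\partial_\Omega y)_a+(\Omega y)_a$, and the last term is regular. The product rule thus gives boundedly many terms of the claimed form with fewer than $r$ factors. The claim follows by induction.

Taking equal factors bounds all even moments of $(Wy)_a$. Every derivative of $(Wy)_a$ is a regular function plus a term $(Wy')_a$ with $y'$ regular. Its moments are therefore bounded too. ∎

Let $\Pi$ be the orthogonal projection with entries $\Pi_{ab}=\mathbf 1[a\sim b]/d-1/D$. Let $\zeta\in\{\pm1\}^D$ be constant on blocks, with independent uniform signs. Then
$$\Pi=\mathbb E_\zeta[\zeta\zeta^{\mathsf T}]/d-\mathbf 1\mathbf 1^{\mathsf T}/D.\tag{3}$$

**Lemma B.4.** *On the first path, $\mathbb E\|\Pi u\|^2\lesssim1/d$ for every vector expression $u$. At width $d$, $\operatorname{Var}\theta\lesssim1/d$ for every scalar expression $\theta$.*

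*Proof.* Write $\bar y_B$ for the mean of a vector $y$ over block $B$. Then $\sum_B\bar y_B^2=d^{-2}\mathbb E_\zeta(\zeta^{\mathsf T}y)^2$. The Poincaré inequality gives
$$\sum_B\operatorname{Var}\bar u_B\le\frac1{d^2}\,\mathbb E\Big[\sum_W\sum_{a,b}S_{ab}(\zeta^{\mathsf T}\partial_{ab}u)^2+\sum_a|\nabla_a(\zeta^{\mathsf T}u)|_2^2\Big].$$
For fixed $\zeta$ and a chain $M$, the quantity $\zeta^{\mathsf T}Me_a=(M^{\mathsf T}\zeta)_a$ is regular. By Lemma B.2, the right side is $\lesssim D/d^2=m/d$.

The blocks are exchangeable, so the $\bar u_B$ have a common expectation. Hence $\|\Pi u\|^2\le\frac1m\sum_B(\bar u_B-\mathbb E\bar u_B)^2$, which gives the first claim. For the second, take $m=1$ in the variance bound and let $u$ be the broadcast of $\theta$. ∎

**Proposition B.5.** *Every scalar expression $\theta$ has a deterministic limit $\theta^\circ$ such that, at width $d$,*
$$|\mathbb E\theta-\theta^\circ|\lesssim1/d,\qquad\|\theta-\theta^\circ\|_{L^2}\lesssim d^{-1/2}.$$

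*Proof.* We show that $|\frac d{d\tau}\mathbb E\theta|\lesssim1/d$ on both paths.

*First path.* The derivative is $\frac12\sum_W\sum_{a,b}\Pi_{ab}\mathbb E\,\partial_{ab}^2\theta$. By (2), $D\,\partial_{ab}^2\theta$ is a mixture of terms $\partial_{ab}(u_ay_b)$. Apply Lemma B.2 once more. Up to exchanging $a$ and $b$, each resulting term is $z_bM_{ba}u_a$ or $u_az_aM_{bb}$, where $u,z$ are vector expressions and $M$ is a chain on vectors.

A term of the first type contributes $\mathbb E\operatorname{tr}(\Pi M')/D$, where $M'=\operatorname{diag}(z)M\operatorname{diag}(u)$ is a chain. Lemma B.3 gives $\mathbb E|\zeta^{\mathsf T}M'\zeta|\lesssim D$ and $\mathbb E|\mathbf 1^{\mathsf T}M'\mathbf 1|\lesssim D$. By (3), the contribution is $\lesssim1/d$.

A term of the second type contributes $\mathbb E\langle\Pi(u\odot z),\Pi\,\mathrm{dg}(M)\rangle$, where $\mathrm{dg}(M)$ is the vector of diagonal entries. Append a new independent column $g$ to $G$. Then $\mathrm{dg}(M)=\mathbb E_g[g\odot Mg]$, and $g\odot Mg$ is an expression. Jensen's inequality and Lemma B.4 give $\mathbb E\|\Pi\,\mathrm{dg}(M)\|^2\lesssim1/d$. The same lemma applies to $u\odot z$, so Cauchy–Schwarz bounds the contribution by $\lesssim1/d$.

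*Second path.* Write $a',b'$ for the twins in $B'$ of $a,b\in B$. The derivative is
$$\frac12\sum_{B\ne B'}\mathbb E\Big[\frac1d\sum_W\sum_{a,b\in B}\partial_{ab}\partial_{a'b'}\theta+\sum_{a\in B}\nabla_a\!\cdot\nabla_{a'}\theta\Big].\tag{4}$$

Every chain $M$ from vectors to vectors is a product of factors $W$, $W^{\mathsf T}$, $\operatorname{diag}(u)$ and $K/D$, where $u$ and $K$ are expressions. To see this, cut the chain wherever its current array is a vector. A passage through scalars gives a factor $K/D$. A passage through matrices gives $K/D$ or a diagonal factor, depending on which index is averaged.

If no factor $K/D$ occurs, then $M$ is block diagonal on this path. Otherwise $DM=M_1KM_2$ for chains $M_1,M_2$. This matrix has regular entries, by Lemma B.3 applied first to columns and then to rows. In both cases, entries of $M$ that join different blocks are $\lesssim1/D$ in every $L^q$.

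By (2) and Lemma B.2, each mixed derivative in (4) is $1/D$ times a mixture of such entries, multiplied by regular functions. Its expectation is thus $\lesssim D^{-2}$, and (4) is $\lesssim m^2d/D^2=1/d$.

*Conclusion.* The means at widths $d$ and $md$ differ by $\lesssim1/d$, uniformly in $m$. Comparing widths $d$ and $d'$ through $dd'$ shows that their means differ by $\lesssim1/d+1/d'$. The means therefore converge at the stated rate. Lemma B.4 then gives the $L^2$ bound. ∎

### B.3 Stability and Concentration

An expression is *tame* if products occur only in the following forms.

- A *bilinear map* $\mathsf B(X,Y)$: a scalar times an array, an inner product, an outer product $uv^{\mathsf T}$, or a product $Ku/d$. Each satisfies $\|\mathsf B(X,Y)\|\le\|X\|\|Y\|$, and is a chain in either argument.
- A *gate* $\varphi(X)\odot Y$, with $\varphi$ admissible and $\sup|\varphi|\lesssim1$.

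Fix $\rho\in(0,1]$ and any probability space on which the initialization has its usual law. Write $Z=O(\rho^\gamma)$ if $\|Z\|_{L^q}\lesssim\rho^\gamma$ for each $q$, where the hidden exponent may also depend on $\gamma$. By Lemma B.3, $\|\Lambda\|_r=O(1)$ for every expression $\Lambda$ and finite $r$.

For an expression $X$ and a random array $\tilde X$, put $\Delta X=\tilde X-X$. We say that $\tilde X$ *tracks* $X$ if

- **(a)** $\|\Delta X\|=O(\rho^\gamma)$ for every $\gamma\in(0,1)$, and
- **(b)** $\langle\Lambda,\Delta X\rangle=O(\rho)$ for every expression $\Lambda$ of the same shape, tame or not.

Gates cause the small loss in (a). Property (b) recovers the exact rate for scalars.

**Lemma B.6.** *Let $\Delta W$ and $\Delta G$ be random, with $\|\Delta W\|_{op}\le\rho$ and $\|\Delta Gx\|\le\rho$ for all $|x|_2\le1$. They may depend on the initialization. Then $(G+\Delta G)x$ tracks $Gx$. Every tame rule preserves tracking when it is applied to the perturbed arrays with $W+\Delta W$ in place of $W$.*

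*Proof.* The claim for inputs is immediate, and the claim for mixtures is Minkowski's inequality. Products of random bounds below are handled by Hölder's inequality.

*Linear maps.* We have $\Delta(Wu)=W\Delta u+\Delta W(u+\Delta u)$, and the last term has norm $O(\rho)$. For the first term, (a) follows from Lemma B.1(5). For (b), test $\Delta u$ against $W^{\mathsf T}\Lambda$. The same argument covers $W^{\mathsf T}$ and the remaining linear maps, which have norm at most one.

*Bilinear maps.* We have $\Delta\mathsf B=\mathsf B(\Delta X,Y)+\mathsf B(X,\Delta Y)+\mathsf B(\Delta X,\Delta Y)$, which gives (a). For (b), in the first two terms move the adjoint chain onto $\Lambda$. The third term has norm $O(\rho)$, by (a) with $\gamma=1/2$.

*Admissible maps.* These are Lipschitz, which gives (a). Write $\Delta\varphi=\sum_r\partial_r\varphi\odot\Delta X_r+R$. Entrywise,
$$|R|\lesssim\sum_r\min(|\Delta X_r|,|\Delta X_r|^2)\le\sum_r|\Delta X_r|^{3/2}.$$
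For the linear terms, test $\Delta X_r$ against $\Lambda\odot\partial_r\varphi$. For the remainder, (a) with $\gamma=2/3$ gives
$$|\langle\Lambda,R\rangle|\lesssim\|\Lambda\|_4\sum_r\|\Delta X_r\|^{3/2}=O(\rho).$$

*Gates.* The change is $\varphi(X)\odot\Delta Y+Y\odot\Delta\varphi+\Delta\varphi\odot\Delta Y$, and $|\Delta\varphi|\lesssim\min(1,|\Delta X|)$ entrywise. The first and third terms have norm $\lesssim\|\Delta Y\|$. The second has norm
$$\lesssim\|\Delta X\|^\gamma\,\|Y\|_{2/(1-\gamma)}=O(\rho^{\gamma^2}).$$
Since $\gamma<1$ is arbitrary, (a) follows.

For (b), test $\Delta Y$ against $\Lambda\odot\varphi(X)$, and test $\Delta\varphi$ against $\Lambda\odot Y$ using the previous case. The third term contributes $\lesssim\|\Lambda\|_4\|\Delta X\|^{1/2}\|\Delta Y\|=O(\rho)$. ∎

**Corollary B.7.** *For a tame scalar expression $\theta$ and $d^{-1/2}\le\rho\le1$,*
$$\Pr\big(|\theta-\theta^\circ|>\beta^C\rho\big)\le e^{-\rho^2d/2}.$$

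*Proof.* The entries of $G$ and of the matrices $\sqrt d\,W$ form a standard Gaussian vector $Z$. Let $\operatorname{osc}(Z)$ be the maximum of $|\theta(Z')-\theta(Z)|$ over $|Z'-Z|_2\le\rho\sqrt d$, and choose a maximizer measurably. The resulting perturbation satisfies the hypothesis of Lemma B.6. Induction on the height, followed by (b) with $\Lambda=1$, gives $\mathbb E\operatorname{osc}\lesssim\rho$.

By Proposition B.5 and Markov's inequality, there is a closed set of probability at least $1/2$ on which $\operatorname{osc}+|\theta-\theta^\circ|\lesssim\rho$. Within distance $\rho\sqrt d$ of this set, $|\theta-\theta^\circ|\lesssim\rho$. Now apply Lemma B.1(4). ∎

### B.4 Analysis of the Estimator

*Proof of Theorem 4.1.*

**Step 1: Unrolling training.** We first show that training uses only tame rules and attention sums $\sum_ja_{ij}Y_j$, nested to bounded depth.

By (1), each hidden matrix has the form $W^t=\omega_tW^0+K^t/d$, where $\omega_t=\prod_{u<t}(1-\lambda_u)$ and
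$$K^0=0,\qquad K^{t+1}=(1-\lambda_t)K^t-\psi_{W,t}(\Gamma_W^0,\dots,\Gamma_W^t).$$
Multiplication by $W^t$ or its transpose therefore uses only tame rules. So do $\sigma$, $\mathsf N$, the logits and the outputs.

Now fix a parameter $P$ and a step $t$. For a quantity $X$ in the forward pass, let $\Gamma(X,\Lambda)$ be the gradient of $\langle\Lambda,X\rangle$ with respect to $P$, with $\Lambda$ held fixed and with the scaling of Section 3. It is additive in $X$, and
$$
\begin{aligned}
\Gamma(W^tu,\Lambda)&=\Gamma\big(u,(W^t)^{\mathsf T}\Lambda\big)+\mathbf 1[P=W]\,\Lambda u^{\mathsf T},\\
\Gamma(\varphi(X),\Lambda)&=\Gamma\big(X,\varphi'(X)\odot\Lambda\big)\qquad(\varphi=\sigma,\nu),\\
\Gamma(\langle u,v\rangle,\Lambda)&=\Gamma(u,\Lambda v)+\Gamma(v,\Lambda u),\\
\Gamma(\theta u,\Lambda)&=\Gamma(\theta,\langle\Lambda,u\rangle)+\Gamma(u,\theta\Lambda),\\
\Gamma(o_i,\Lambda)&=\sum_ja_{ij}\Big[\Gamma(v_j,\Lambda)+\Gamma\big(s_{ij},\beta_t\langle\Lambda,v_j-o_i\rangle\big)\Big].
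\end{aligned}\tag{5}
$$
The recursion ends with $\Gamma(X,\Lambda)=\mathbf 1[P=X]\Lambda$ for a readout vector or a bias, and with $\Gamma(Ux_j,\Lambda)=\mathbf 1[P=U]\Lambda x_j^{\mathsf T}$. The gradient of the loss is
$$\Gamma_P^t=\sum_i\pi_t(i)\sum_{r=1}^c\Gamma\big(f_{i,r},\partial_r\mathrm{loss}_i(f_i)\big).\tag{6}$$

For $P=U$, we multiply these identities on the right by a vector $x$ with $|x|_2\le1$, so that all gradients are vectors in $\mathbb R^d$. If the rule for $U$ is linear, its action on $Ux_i$ is $\psi(\Gamma_U^0x_i,\dots,\Gamma_U^tx_i)$. Otherwise it is $\sum_r(x_i)_r\,\psi(\Gamma_U^0e_r,\dots,\Gamma_U^te_r)$, which is a mixture because $|x_i|_1\le1$. The depth of nesting is bounded in terms of $L$ and $T$.

**Step 2: Centering each softmax at its limit.** Fix smooth compactly supported functions $\chi_1,\chi_2$ with $\chi_1(z)=e^z$ on $[-1,1]$ and $\chi_2(z)=1/z$ on $[1/6,6]$.

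Go through the pairs $(t,\ell)$ in the order in which they are computed. Suppose all earlier attention sums have been replaced by tame expressions. The current $s_{ij}$ are then tame expressions, and they have limits $s_{ij}^\circ$ by Proposition B.5. Define
$$
a_{ij}^\circ=\frac{e^{\beta_ts_{ij}^\circ}}{\sum_ue^{\beta_ts_{iu}^\circ}},\qquad
\xi_{ij}=\beta_t(s_{ij}-s_{ij}^\circ),\qquad
\alpha_{ij}=\chi_1(\xi_{ij})\,\chi_2\Big(\sum_ua_{iu}^\circ\chi_1(\xi_{iu})\Big).\tag{7}
$$
In the forward pass and in (5), replace every attention sum of this layer and step:
$$\sum_ja_{ij}Y_j\quad\longrightarrow\quad\sum_ja_{ij}^\circ\,(\alpha_{ij}Y_j).\tag{8}$$

Lemma B.3 gives $|s_{ij}^\circ|\lesssim1$. The weights $a_{ij}^\circ$ are deterministic and sum to one, however uneven they are. Thus (7) and (8) are tame expressions whose bounds are polynomial in $\beta$. Continuing in this way turns the whole run into a family of tame expressions, which we call the *surrogate*. Let $f_i^{\circ t}$ be the limits of its outputs.

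If $|\xi_{iu}|\le1$ for all $u\in\mathcal N(i)$, then $a_{ij}^\circ\alpha_{ij}$ is exactly the softmax of $\beta_ts_{ij}$. By induction, the surrogate coincides with true training whenever all of its $\xi_{ij}$ lie in $[-1,1]$.

**Step 3: Union bound.** The surrogate has at most $R=(T+1)(Ln^2+cn)$ logits and output coordinates. Apply Corollary B.7 to each, with $\rho=\sqrt{2\log(R/\delta)/d}$. For the assumed width, with probability at least $1-\delta$, all $|\xi_{ij}|\le\varepsilon/2$ and all outputs are within $\varepsilon$ of their limits. On this event the surrogate is the true run, and $a_{ij}/a_{ij}^\circ=\alpha_{ij}\in[e^{-\varepsilon},e^\varepsilon]$. ∎

### B.5 Analysis of Sampled Training

Two difficulties remain. The same draws are reused in the forward and backward passes, so sampled terms are not independent of their own indices. Also, since $k$ need not grow with $n$, some sampled logits may leave the range in which (7) is exact.

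*Proof of Theorem 4.2.* Let $\mathcal E_d$ be the event that all $|\xi_{ij}|\le1/4$ in the surrogate evaluated at the narrow initialization. Define $\mathcal E_D$ in the same way for the wide initialization. By Step 3 above, $\mathcal E=\mathcal E_d\cap\mathcal E_D$ has probability at least $1-\delta$.

Condition on a narrow initialization in $\mathcal E_d$. Then $1/2\le a_{ij}^\circ/\hat a_{ij}\le2$ everywhere. All draws are independent of one another and of the wide initialization. From now on, evaluate expressions at width $D$ and set $\rho=k^{-1/2}$.

**Step 1: Sampled values.** Each triple $(t,\ell,i)$ has target weights $\mu=a_{i\cdot}^\circ$, a proposal $\hat\mu=\hat a_{i\cdot}$, and $k$ draws. Each batch has $\mu=\hat\mu=\pi_t$ and $k$ draws. In both cases, put $\eta_r=\mu(J_r)/\hat\mu(J_r)\in[1/2,2]$.

We assign a value $\tilde X$ to every expression $X$ in the surrogate. It is computed by the same rules from the same initialization, with two changes.

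First, each mixture with weights $\pi_t$ or $a_{i\cdot}^\circ$ in (6), (7) and (8) uses the corresponding draws:
$$\sum_j\mu_jX_j\quad\longrightarrow\quad\frac1k\sum_{r=1}^k\eta_r\tilde X_{J_r}.\tag{9}$$

Second, if $\mathcal E_D$ holds and $j$ is among the draws for $(t,\ell,i)$, we use the exact value
$$\tilde\alpha_{ij}=\frac{e^{\tilde\xi_{ij}}}{\frac1k\sum_r\eta_re^{\tilde\xi_{iJ_r}}}.\tag{10}$$
In all other cases, $\tilde\alpha_{ij}$ is given by (7) and (9).

On $\mathcal E_D$, draw $r$ receives attention weight $\eta_r\tilde\alpha_{iJ_r}/k$. These weights sum to one and are proportional to $e^{\beta_t\tilde s_{iJ_r}}/\hat a_{iJ_r}$. The identities (5) also hold for a softmax with constant offsets. By induction, the sampled outputs and parameters on $\mathcal E_D$ are therefore exactly those of Algorithm 1.

We now prove the following claim by induction on the height of $X$.

> For each fixed $u$, the array $\tilde X$ tracks $X$ conditionally on the values of any $u$ draws. The constants may depend on $u$, but not on which draws are fixed or on their values.

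Such conditioning does not change the law of the wide initialization. Lemma B.6, with $\Delta W=\Delta G=0$, thus handles every rule except (9) and (10).

**Step 2: Sampled mixtures.** The error in (9) is
$$\frac1k\sum_r\eta_r\,\Delta X_{J_r}+\frac1k\sum_r\Big(\eta_rX_{J_r}-\sum_j\mu_jX_j\Big).$$

For the $r$-th term of the first sum, condition also on $J_r=j$. The induction hypothesis, with at most $u+1$ fixed draws, gives (a) and (b) uniformly in $j$. Average over $j$, and then apply Minkowski's inequality over $r$.

In the second sum, the arrays $X_j$ depend only on the initialization, and each term has norm $O(1)$. Terms whose draw is fixed contribute $O(u/k)$. Given the initialization, the other terms are independent and centered. By Lemma B.1(6), their contribution has norm $O(k^{-1/2})$. This gives both (a) and (b).

**Step 3: The exact softmax.** Let $\bar\alpha_{ij}$ be the value given by (7) and (9). By the previous cases, it tracks $\alpha_{ij}$. It suffices to show that $\tilde\alpha_{ij}-\bar\alpha_{ij}=O(\rho)$.

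The two values can differ only when $\mathcal E_D$ holds and $j$ is drawn. In that case $0\le\tilde\alpha_{ij}\le2k$, while $\bar\alpha_{ij}$ is bounded by an absolute constant. If all $|\tilde\xi_{iJ_r}|\le1$, the denominator of (10) lies in $[1/(2e),2e]\subset[1/6,6]$, and the two values agree. Since $|\xi|\le1/4$ on $\mathcal E_D$, disagreement requires $|\Delta\xi_{iJ_r}|>3/4$ for some $r$.

Condition also on $J_r$, use (a) with $\gamma=1/2$, and apply Markov's inequality with exponent $q'$. A union bound over $r$ shows that disagreement has probability $\lesssim k^{1-q'/4}$. Taking $q'=6q+4$ gives
$$\|\tilde\alpha_{ij}-\bar\alpha_{ij}\|_{L^q}\lesssim k\cdot k^{(1-q'/4)/q}=k^{-1/2}.$$
This proves the claim.

**Step 4: Conclusion.** On $\mathcal E_D$, the surrogate is full training and the sampled values are Algorithm 1. Apply the claim with $u=0$. For the outputs, (b) with $\Lambda=1$ gives the first bound. For a hidden matrix, $\|\tilde W^t-W^t\|_F=\|\Delta K^t\|$, so (a) with $\gamma=0.9$ gives the second. Both bounds are uniform over narrow initializations in $\mathcal E_d$, and averaging over these completes the proof. ∎
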